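# Approximation Thresholds for MAP Explanations in Polytrees and Networks of Bounded Width

Claude

*Autonomous unpublished manuscript*

## Abstract

MAP asks for the most likely joint state of some variables of a Bayesian network after the other unobserved variables are summed out. Park and Darwiche proved that on polytrees with $N$ parameters it is NP-hard to approximate MAP within $2^{N^\epsilon}$ for every $\epsilon<1$. This paper determines how far that bound can be raised. We give a deterministic algorithm which, for every $t\ge1$, approximates MAP on polytrees within $2^{N/t^2}$ in time $2^{O(t)}$ times a polynomial. It needs no bound on the number of states or parents. In particular, the factor $2^{N/\log^2N}$ is achievable in polynomial time, and any constant factor above 1 in time $2^{O(\sqrt N)}$ times a polynomial.

Our lower bounds assume the Satisfiability Hypothesis, that 3SAT with $m$ clauses requires time $2^{m^{1-o(1)}}$. Under it, the exponent 2 is optimal, so the polynomial time threshold for polytrees is $2^{N/(\log N)^{2\pm o(1)}}$. Under the same hypothesis, the optimal exponent is exactly 1 for every fixed treewidth $w\ge2$, and is $1+2^{-\Theta(w)}$ for pathwidth $w$. All of our algorithmic results are unconditional.

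## 1. Introduction

In the Maximum a Posteriori (MAP) problem we are given a Bayesian network, evidence $\mathbf e$, and a set of variables $\mathbf Q$. We seek an instantiation $\mathbf q$ that maximizes $\Pr(\mathbf q,\mathbf e)$. On a polytree any one candidate is easy to score. Even so, Park and Darwiche (2004, Theorem 8) showed that approximating the best score within $2^{N^\epsilon}$ is NP-hard for every $\epsilon<1$, where $N$ is the number of network parameters.

Later work established the same bound for trees (de Campos, 2011) and for sum–product networks (Conaty, Mauá, & de Campos, 2017; Mei, Jiang, & Tu, 2018). On the positive side, de Campos gave a fully polynomial approximation scheme when both the treewidth and the number of states per variable are bounded. Without a bound on the states, the best earlier polynomial time guarantee we know in terms of $N$ is $2^{O(N)}$, obtained by replacing sums with maxima (see Conaty et al., 2017).

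These bounds leave open what polynomial time can achieve between $2^{N^\epsilon}$ and $2^{O(N)}$, and how quickly the guarantee improves with more time. They also give no reason to distinguish polytrees from other networks on which inference is easy. We find that the structure matters. With time $2^{O(t)}$ times a polynomial, the situation is as follows.

| Networks | Achievable factor | Exponent $\alpha$ in the lower bound |
|---|---|---|
| Polytrees | $2^{N/t^2}$ | $2$ |
| Fixed pathwidth $w\ge3$ | $2^{O(N/t^{1+\gamma})}$, where $\gamma=2^{-16w-18}$ | $1+1/(2^{\lfloor (w-1)/2\rfloor}-1)$ |
| Fixed treewidth $w\ge2$ | $2^{O(N\log t/t)}$ | $1$ |

The last column means that, under the Satisfiability Hypothesis, the factor $2^{O(N/t^{\alpha+\epsilon})}$ is unattainable for every $\epsilon>0$. This holds for each regularly growing choice of $t$ between $\log N$ and $N^{1/(\alpha+\epsilon)}$. The choice $t=\log N$ corresponds to polynomial time.

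Section 2 contains the lower bounds. Section 3 contains the main result, the polytree algorithm. It shows that, unless P = NP, the theorem of Park and Darwiche cannot be extended to the factor $2^{cN/\log^2N}$ for any $c>0$. Section 4 gives the algorithms for bounded width, and Section 5 concludes. Two longer proofs are in Appendix A.

## 2. Hardness of Approximating MAP

We first state the hypothesis and fix our definitions. We then describe how a small gap is turned into a large one, and apply this to polytrees and to networks of bounded width.

### 2.1 Complexity Review

The assumption P ≠ NP says nothing about reductions of superpolynomial size, which we need in order to pass $2^{N^\epsilon}$. We use the following stronger assumption, which goes back to Stearns and Hunt (1990).

**Satisfiability Hypothesis (SH):** There is no $\beta<1$ such that satisfiability of 3CNF formulas with $m$ clauses can be decided in deterministic time $2^{O(m^\beta)}$.

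The MIT Hardness Group et al. (2026) put SH forward as a replacement for the Exponential Time Hypothesis and discuss its use for approximation. We assume neither the Exponential Time Hypothesis nor its gap version.

Every clause below has between one and three literals, on distinct variables. We use the PCP theorem with quasilinear length (Ben-Sasson & Sudan, 2008; Dinur, 2007), combined with the linear size reduction to bounded occurrence (Papadimitriou & Yannakakis, 1991).

**Gap reduction:** There are constants $\delta>0$ and $\Delta\ge3$, and a polynomial time map from 3CNF formulas $\phi$ with $m$ clauses to 3CNF formulas $\psi$ with $m'\le m(\log m)^{O(1)}$ clauses, with the following properties. Each variable occurs in at most $\Delta$ clauses of $\psi$. If $\phi$ is satisfiable, so is $\psi$. Otherwise, every assignment falsifies at least $\delta m'$ clauses of $\psi$.

### 2.2 Approximation Problems

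A network is given by its conditional probability tables (CPTs), written out in full with rational entries. Variable $X$ has $d_X\ge2$ states, and table $f$ has $|f|$ entries. The *size* of the network is $N=\sum_f|f|$, which is the measure used by Park and Darwiche. Note that $\sum_Xd_X\le N$. We write $L$ for the length of the input in bits, and $\log$ for the logarithm to base 2.

A *polytree* is a network without undirected cycles. A *naive Bayes network* consists of a class variable that is the only parent of all other variables. Treewidth and pathwidth refer to the moral graph.

Let $\mathrm{OPT}=\max_{\mathbf q}\Pr(\mathbf q,\mathbf e)$. Our algorithms achieve a factor $F$ by returning $\mathbf q$ with $\Pr(\mathbf q,\mathbf e)\ge\mathrm{OPT}/F$. Our lower bounds hold even for the task of returning a number between $\mathrm{OPT}/F$ and $F\cdot\mathrm{OPT}$. The second task is no harder than the first, since $\Pr(\mathbf q,\mathbf e)$ is computable in polynomial time in every class we consider. All algorithms are deterministic.

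A *budget* is a nondecreasing, polynomial time computable, integer function $t$ with $t(N)\ge\log N$ and $t(2N)\le2t(N)$ for $N\ge2$. A class of instances is *hard beyond exponent* $\alpha$ if the following holds:

> For every $\epsilon>0$ and every budget with $t(N)^{\alpha+\epsilon}\le N$ for large $N$, no algorithm achieves the factor $2^{O(N/t(N)^{\alpha+\epsilon})}$ on the class in time $2^{O(t(N))}\mathrm{poly}(L)$.

Two budgets are of particular interest. Taking $t=\lceil\log N\rceil$ excludes the factor $2^{N/(\log N)^{\alpha+\epsilon}}$ in polynomial time. Taking $t=\lceil N^b\rceil$ with $0<b<1/\alpha$ excludes every constant factor in time $2^{O(N^b)}\mathrm{poly}(L)$.

### 2.3 Creating and Amplifying a Gap

Like Park and Darwiche, we amplify a gap by taking independent copies. We allow superpolynomially many copies, so the outcome is governed by the size of one copy.

**Lemma 1** *Consider a class of instances closed under disjoint union. Suppose a polynomial time map takes each 3CNF formula $\phi$ with $m$ clauses to an instance in the class of size $N_0\le m^{\alpha+o(1)}$, together with rationals $p>0$ and $m^{-o(1)}\le g<1$. Suppose $\mathrm{OPT}\ge p$ when $\phi$ is satisfiable, and $\mathrm{OPT}\le(1-g)p$ otherwise. Then, under SH, the class is hard beyond exponent $\alpha$.*

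*Proof:* Suppose an algorithm exists for some $\epsilon$ and $t$. Choose a rational $\beta$ with $\alpha/(\alpha+\epsilon)<\beta<1$. For large $m$ we have $t(N_0)<m^\beta$. Let $R$ be the least power of two with $t(RN_0)\ge m^\beta$, and form $R$ disjoint copies of the instance. Then $R\ge2$, and the size $N=RN_0$ satisfies $\log N\le t(N)<2m^\beta$. Building the copies and running the algorithm therefore takes time $2^{O(m^\beta)}$.

The optimum is at least $p^R$ if $\phi$ is satisfiable, and at most $(1-g)^Rp^R$ otherwise. The approximation factor $F$ satisfies

$$\log F=O\!\left(RN_0/m^{\beta(\alpha+\epsilon)}\right)=o(Rg).$$

For large $m$, comparing the output with $(1-g)^{R/2}p^R$ thus decides $\phi$. This contradicts SH. □

Park and Darwiche encode a formula using a hidden variable that selects a clause, and de Campos (2011) does so in a naive Bayes network. The following version has nearly uniform parameters. Let $\mathrm{unsat}(\mathbf x)$ be the fraction of clauses falsified by $\mathbf x$.

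**Lemma 2** *Fix a rational $0<\xi<1$. From a 3CNF formula with $M$ clauses one can compute in polynomial time a rational $p>0$ and a naive Bayes network, whose leaves are the variables of the formula, such that*

$$\Pr(\mathbf x)=p\,\big(1-\xi^4\,\mathrm{unsat}(\mathbf x)\big).$$

*The class variable has eight states for each clause. In those states, all variables outside that clause are uniform. Every parameter is within a factor $(1+\xi)/(1-\xi)$ of its value in a uniform table.*

*Proof:* Write truth values as $\pm1$. The class states are pairs $(c,\sigma)$ with $c$ a clause and $\sigma\in\{\pm1\}^3$. Suppose $c$ mentions $X_1,\dots,X_h$ and is falsified by the values $b_1,\dots,b_h$. In state $(c,\sigma)$, variable $X_i$ takes value $x_i$ with probability $(1+\xi\sigma_ix_i)/2$, and all other variables are uniform. The prior of this state is $W(c,\sigma)/Z$, where $Z$ normalizes and

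$$W(c,\sigma)=1-\xi^4\prod_{i\le h}\frac{1+b_i\sigma_i/\xi}{2}\in[1-\xi,1+\xi].$$

Averaging over $\sigma$ gives

$$\frac18\sum_\sigma W(c,\sigma)\prod_{i\le h}(1+\xi\sigma_ix_i)=1-\xi^4\prod_{i\le h}\frac{1+b_ix_i}{2}.$$

The last product is 1 if $\mathbf x$ falsifies $c$, and 0 otherwise. Summing over $c$ proves the formula with $p=8M/(2^nZ)$, where $n$ is the number of leaves. □

### 2.4 MAP on Polytrees

**Theorem 3** *Under SH, MAP on polytrees is hard beyond exponent 2. This remains true when there is no evidence, every component is a naive Bayes network, the MAP variables are binary, and all parameters are within any fixed factor greater than 1 of uniform.*

*Proof:* Apply the gap reduction and then Lemma 2 with small $\xi$, taking the leaves as MAP variables. The size is $O(m'^2)\le m^{2+o(1)}$, so Lemma 1 applies with $g=\xi^4\delta$. □

If a connected network is preferred, the class variables of all copies can be given a common binary parent that has no influence on them. This changes the size by at most a constant factor.

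### 2.5 MAP on Networks of Bounded Width

The preceding network has quadratic size because the table of every leaf has a row for every clause. Once undirected cycles are allowed, the name of the selected clause can be split into pieces that reach a leaf along different paths. This is much cheaper.

**Theorem 4** *Under SH, the following hold, even with no evidence and with binary MAP variables.*

1. *MAP on networks of treewidth at most 2 is hard beyond exponent 1.*
2. *For each $r\ge1$, MAP on networks of pathwidth at most $2r+1$ is hard beyond exponent $1+1/(2^r-1)$.*

The proof is given in Appendix A. For polynomial time algorithms, this section rules out the following factors under SH, for every $\epsilon>0$:

- $2^{N/(\log N)^{2+\epsilon}}$ on polytrees;
- $2^{N/(\log N)^{1+1/(2^r-1)+\epsilon}}$ at pathwidth $2r+1$;
- $2^{N/(\log N)^{1+\epsilon}}$ at treewidth 2.

## 3. Approximating MAP when the Network is a Polytree

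One might expect a more economical reduction to lower the exponent in Theorem 3 as well. The next theorem shows that the exponent 2 is in fact attained.

**Theorem 5** *For every integer $t\ge1$, MAP on polytrees can be approximated within $2^{N/t^2}$ in time $2^{O(t)}\mathrm{poly}(L)$.*

Taking $t=\lceil(\log N)/\sqrt c\,\rceil$ and $t=\lceil\sqrt{N/\epsilon}\,\rceil$ gives the two ends of the range.

**Corollary 6** *For each fixed $c>0$, MAP on polytrees can be approximated within $2^{cN/\log^2N}$ in polynomial time. For $0<\epsilon\le1$, it can be approximated within $1+\epsilon$ in time $2^{O(\sqrt{N/\epsilon})}\mathrm{poly}(L)$.*

We propagate lists of messages and prune them, a framework due to de Campos (2011) and Mauá and de Campos (2012). Their approximate pruning compares messages entry by entry, and its polynomial time guarantee requires a bounded number of states. We instead index the retained messages by small samples of states. Enumerating all small samples from an unknown distribution is familiar from equilibrium computation (Lipton, Markakis, & Mehta, 2003). The point here is that one sample serves all the tables adjacent to a variable, at a cost proportional to the sizes of those tables.

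### 3.1 Message Passing Review

We enter evidence by setting the incompatible CPT entries to zero. Every variable is then either a MAP variable or a summation variable. Join each table to the variables it mentions. For a polytree the resulting graph is a forest. We treat each component separately and root it at a variable. In this section, "child" refers to this rooted tree.

Fix an instantiation of the MAP variables. Each node then has a nonnegative vector, its *message*.

- A table $f$ whose children have messages $\mu_1,\dots,\mu_r$ has the message $b_f=\mu_1\otimes\cdots\otimes\mu_r$. If its parent is $X$, this vector has dimension $|f|/d_X$, and we view $f$ as a $d_X\times(|f|/d_X)$ matrix $G_f$.
- A variable $X$ with children $f_1,\dots,f_r$ has the message $(G_{f_1}b_{f_1})\circ\cdots\circ(G_{f_r}b_{f_r})$, where $\circ$ is the entrywise product. If $X$ is a MAP variable, all entries except that of its chosen state are set to zero.

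Empty products consist of ones. The entries of the root message sum to the score of the instantiation. A node's message depends only on the MAP variables in its subtree, and has $\mathrm{poly}(L)$ bits. Whenever we store a message, we also store a partial instantiation that produces it.

Let $A$ be a finite nonempty set of nonnegative vectors. A nonempty subset $A'$ has *loss at most* $\lambda$ if

$$\max_{a\in A'}\langle\omega,a\rangle\ge e^{-\lambda}\max_{a\in A}\langle\omega,a\rangle\qquad\text{for every }\omega\ge0.$$

Losses add when we pass to a subset of a subset. They also add under the operations above.

**Lemma 7** *Let $\Phi$ be a multilinear map with nonnegative coefficients. If $A_i'\subseteq A_i$ has loss at most $\lambda_i$ for each $i$, then $\Phi(A_1',\dots,A_r')\subseteq\Phi(A_1,\dots,A_r)$ has loss at most $\sum_i\lambda_i$.*

*Proof:* Fix $\omega\ge0$ and an optimal tuple of arguments. With all but the $i$th argument held fixed, $\langle\omega,\Phi\rangle$ is a linear function of that argument with nonnegative coefficients. We can therefore replace that argument by a member of $A_i'$ at the cost of a factor $e^{\lambda_i}$. Do this for each $i$ in turn. □

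### 3.2 Multiplying Many Lists Efficiently

We need a statistical estimate. A linear form is called nonnegative if its coefficients are.

**Lemma 8** *Let $B\subset\mathbb Q_{\ge0}^k$ be finite and nonempty, let $\ell_1,\dots,\ell_d$ be nonnegative rational linear forms, and let $s\ge1$. For each multiset $S$ of $s$ indices from $\{1,\dots,d\}$ one can compute a rational point $x_S\in\mathrm{conv}(B)$, in time polynomial in $s$ and the input length, so that the following holds. For every distribution $P$ on the indices, and every $b\in B$ with $\ell_j(b)>0$ on the support of $P$,*

$$\mathbb E_{S\sim P^s}\,\mathbb E_{j\sim P}\ln\frac{\ell_j(b)}{\ell_j(x_S)}\le\frac{7k}{s}.$$

This is a statistical form of portfolio selection (Cover, 1991). The estimator maximizes likelihood with a logarithmic barrier, a regularizer used for portfolios by Luo, Wei, and Zheng (2018) and by Jézéquel, Ostrovskii, and Gaillard (2022). The analysis follows the average stability method of Koren and Levy (2015) and Gonen and Shalev-Shwartz (2018). Since we need a bound that does not depend on the magnitudes of the entries, Appendix A gives a full proof.

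**Lemma 9** *For $i=1,\dots,r$, let $G_i$ be a nonnegative rational $d\times k_i$ matrix, and let $B_i\subset\mathbb Q_{\ge0}^{k_i}$ be finite and nonempty. Let*

$$A=\{(G_1b_1)\circ\cdots\circ(G_rb_r):b_i\in B_i\}.$$

*For each $s\ge1$ one can compute a subset of $A$ with at most $(d+1)\binom{d+s-1}{s}$ members and loss at most $7\sum_ik_i/s$. The time is $\binom{d+s-1}{s}$ times a polynomial in $s$ and the total length of the $G_i$ and $B_i$.*

*Proof:* Apply Lemma 8 to each $B_i$, with the rows of $G_i$ as the forms. For each of the $\binom{d+s-1}{s}$ multisets $S$ this gives points $x_{i,S}$. Put

$$v_S=(G_1x_{1,S})\circ\cdots\circ(G_rx_{r,S}).$$

Fix $\omega\ge0$, and let $a=(G_1b_1)\circ\cdots\circ(G_rb_r)$ maximize $\langle\omega,a\rangle$ over $A$. We may assume the maximum is positive. Define $P(j)=\omega(j)a(j)/\langle\omega,a\rangle$. For $S$ drawn from $P^s$, Jensen's inequality gives

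$$\ln\frac{\langle\omega,v_S\rangle}{\langle\omega,a\rangle}\ \ge\ \ln\mathbb E_{j\sim P}\frac{v_S(j)}{a(j)}\ \ge\ \sum_i\mathbb E_{j\sim P}\ln\frac{(G_ix_{i,S})(j)}{(G_ib_i)(j)}.$$

By Lemma 8, the expectation of the right side is at least $-7\sum_ik_i/s$. Some $S$ therefore attains at least this value.

It remains to replace each $v_S$ by at most $d+1$ members of $A$ whose convex hull contains it. One of these does at least as well as $v_S$ for any given $\omega$. We find them one factor at a time. Suppose the product of the first $i-1$ factors of $v_S$ lies in the convex hull of at most $d+1$ products $(G_1b_1)\circ\cdots\circ(G_{i-1}b_{i-1})$. Extend these in all possible ways by a member of $B_i$. The product of the first $i$ factors lies in the convex hull of the resulting vectors, of which there are at most $(d+1)|B_i|$. This is a linear feasibility problem with $d+1$ equations, and a basic solution selects at most $d+1$ of the vectors. □

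To bound the number of multisets, observe that

$$\binom{a+b}{b}=\sum_i\binom ai\binom bi\le\sum_i\frac{(ab)^i}{(i!)^2}\le e^{2\sqrt{ab}}.$$

Since $\binom{d+s-1}{s}\le d\binom{d+s-2}{s-1}$, for $d\ge2$ we obtain

$$(d+1)\binom{d+s-1}{s}\le d^3e^{2\sqrt{d(s-1)}}.\tag{1}$$

This square root is the source of the exponent 2.

### 3.3 The Algorithm

*Proof of Theorem 5:* We work from the leaves to the root, keeping a list of messages at each node. The list of a variable $X$ will have at most $d_X^3e^{2t}$ members, and that of a table $f$ at most $|f|^3e^{15t}$. For each kind of node we bound the *local loss*, measured against all combinations of the children's lists.

1. *A MAP variable $X$.* For each state $x$ and each child $f$, choose the listed $b_f$ that maximizes $(G_fb_f)(x)$. Keep the resulting message for each $x$. There are at most $d_X$ messages, and the local loss is zero.

2. *A summation variable $X$.* If $X$ is a leaf, keep the all-ones vector. Otherwise apply Lemma 9 to the children's lists with $s=\lceil t^2/d_X\rceil$. By (1), the result has at most $d_X^3e^{2t}$ members. Summing over the children $f$ of $X$, the local loss is at most
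$$\frac7s\sum_f\frac{|f|}{d_X}\le\frac7{t^2}\sum_f|f|.$$

3. *A table $f$.* Order its children so that their numbers of states satisfy $d_1\ge d_2\ge\cdots\ge d_r$. Leave the first list unchanged. Prune each other list by Lemma 9, with a single factor, the identity matrix, and $s=\lceil t^2/\sqrt{|f|}\,\rceil$. Keep all tensor products of the resulting lists.

To analyze step 3, note that for $i\ge2$ we have $2^{i-2}d_i^2\le d_1\cdots d_i\le|f|$. Hence $d_i\le2^{-(i-2)/2}\sqrt{|f|}$ and $\sum_{i\ge2}d_i\le4\sqrt{|f|}$. By Lemmas 7 and 9, the local loss is at most $28|f|/t^2$. By (1), the number of tensor products is at most

$$\Big(\prod_id_i^3\Big)\exp\Big(2t+2t\sum_{i\ge2}2^{-(i-2)/4}\Big)\le|f|^3e^{15t}.$$

All stored vectors are exact messages of partial instantiations, so every step takes time $2^{O(t)}\mathrm{poly}(L)$. Each table is charged once in step 3 and at most once in step 2. By Lemma 7 and induction, the losses at the roots sum to at most $35N/t^2$.

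At each root we take the listed message with the largest sum of entries, and return its instantiation. This achieves the factor $e^{35N/t^2}$. Running the algorithm with $8t$ in place of $t$ proves the theorem, since $35/64<\ln2$. □

The proof never uses the normalization of the tables. It applies to any nonnegative factor graph without cycles.

## 4. Approximating MAP when the Width is Bounded

We now give algorithms to set against Theorem 4. In this section $w$ is fixed and $t\ge2$ is an integer. Implied constants and the degrees of polynomials may depend on $w$. A tree or path decomposition of width $w$ can be found in polynomial time when one exists (Bodlaender, 1996).

A common heuristic, discussed by Park and Darwiche, maximizes over all variables and projects the answer onto $\mathbf Q$. We apply it to a small set of variables $\mathbf B$ only. For every $\mathbf q$,

$$\max_{\mathbf b}\Pr(\mathbf q,\mathbf b,\mathbf e)\le\Pr(\mathbf q,\mathbf e)\le\Big(\prod_{X\in\mathbf B}d_X\Big)\max_{\mathbf b}\Pr(\mathbf q,\mathbf b,\mathbf e).$$

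We have $\log d_X\le2\log t+d_X/t^2$. So, over any set of candidates $\mathbf q$, optimizing the leftmost quantity costs a factor $F$ with

$$\log F\le2|\mathbf B|\log t+N/t^2.\tag{2}$$

### 4.1 Bounded Treewidth

Here a standard separator argument already matches the exponent of the lower bound.

**Theorem 10** *On networks of treewidth at most $w$, MAP can be approximated within $2^{O(N\log t/t)}$ in time $2^{O(t)}\mathrm{poly}(L)$.*

*Proof:* Root a tree decomposition, and assign each table to a bag containing its variables. Place weight $\log d_X$ on the highest bag containing $X$. The total weight is at most $N$. Working upward, mark a bag if its weight, plus that of the descendants reachable from it through unmarked bags only, exceeds $t$. At most $N/t$ bags are marked, and each component of unmarked bags has weight at most $t$.

Now close the marked set under lowest common ancestors. This at most doubles it, and leaves each unmarked component adjacent to at most two marked bags. Let $\mathbf B$ consist of the variables in marked bags, so that $|\mathbf B|=O(N/t)$.

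Each variable outside $\mathbf B$ belongs to a single component, and those of one component have at most $2^t$ joint states. For each component and each instantiation of its adjacent marked bags, eliminate these variables by enumeration, summing first and then maximizing. What remains is a pure maximization over $\mathbf B$, with a tree decomposition whose bags have at most $2w+2$ variables. We solve it exactly in polynomial time and apply (2). □

### 4.2 Bounded Pathwidth

**Theorem 11** *Let $\gamma=2^{-16w-18}$. On networks of pathwidth at most $w$, MAP can be approximated within $2^{O(N/t^{1+\gamma})}$ in time $2^{O(t)}\mathrm{poly}(L)$.*

We may assume $N\ge t$, since otherwise exhaustive search is fast enough. Put $p=w+1$ and order the tables along a path decomposition. The *separator* at a cut between consecutive tables consists of the variables mentioned on both sides. It has at most $p$ members.

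A *segment* $I$ is a run of consecutive tables, and $|I|$ is the sum of their sizes. Its *boundary* consists of the variables mentioned both inside and outside it. Let $D(I)$ be the number of joint states of the boundary. Call $I$ *narrow* if it is a single table, or if $|I|\le t$ and $D(I)\le\sqrt{|I|}$.

**Lemma 12** *Let $\sigma=t^{2^{-16p}}$. The tables can be partitioned in polynomial time into $O(N/\sigma)$ narrow segments.*

*Proof:* Find by dynamic programming a partition into as few narrow segments as possible. Consider the cuts between its segments, and the scales $\tau_i=t^{2^{-i}}$ for $0\le i<16p$. Call a cut *good at* $\tau$ if the variables of its separator with $d_X\le\tau$ have at most $\tau^{1/8}$ joint states.

Every cut is good at some scale. Indeed, for each variable $X$,

$$\sum_{i:\ \tau_i\ge d_X}\frac{\log d_X}{\log\tau_i}\le2,$$

because the terms are at most 1 and form a geometric progression of ratio 2. The total over the separator is at most $2p$, so one of the $16p$ scales contributes at most $1/8$.

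Fix a scale $\tau$ and let $h=\lceil\sqrt\tau\,\rceil\ge2$. Let $I$ extend from one cut good at $\tau$ to the $h$th such cut after it. Then $I$ contains at least $h$ segments of the partition, so $|I|\ge\sqrt\tau$. Suppose $|I|\le\tau$. Each boundary variable of $I$ then has at most $\tau$ states and lies in one of the two separators. Hence $D(I)\le\tau^{1/4}\le\sqrt{|I|}$ and $I$ is narrow, contradicting minimality.

Thus $|I|>\tau$ for every such $I$. The number of cuts good at $\tau$ is therefore at most $h(N/\tau+1)\le4N/\sqrt\tau\le4N/\sigma$. Summing over the scales proves the lemma. □

*Proof of Theorem 11:* Represent the choice of a state for a MAP variable by multiplying its own CPT by the indicator of that state. The score of a set of choices is then the sum, over all variables, of the product of the tables.

Take the partition of Lemma 12. Each set of choices within a segment $I$ gives a vector of dimension $D(I)$, obtained by multiplying its tables and summing out the variables not on its boundary. The score is multilinear in these vectors, with nonnegative coefficients.

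A segment with several tables has at most $2^{|I|}\le2^t$ such vectors. List them and prune the list by Lemma 9, with a single factor, the identity matrix, and $s=t^2$. The loss is at most $7D(I)/t^2$, so by Lemma 7 the total loss is at most $7N/t^2$. The pruned list has at most $(D(I)+1)(t^2+1)^{D(I)}$ members, and is computed in time $2^{O(t)}\mathrm{poly}(L)$ because $D(I)\le\sqrt t$. A single table has at most $|I|$ choices, and we keep them all.

In both cases the logarithm $h_I$ of the list size is $O(\sqrt{|I|}\log t)$. By Lemma 12 and the Cauchy–Schwarz inequality,

$$H=\sum_Ih_I=O(N\log t/\sqrt\sigma).$$

Greedily collect consecutive segments into groups with $\sum h_I\le t$, letting any segment with $h_I>t$ stand alone. Adjacent groups have total more than $t$, so there are at most $2H/t$ cuts between groups. Each group has at most $\max(2^t,N)$ joint choices.

Let $\mathbf B$ be the union of the separators at these cuts. For each group and each consistent instantiation of its two separators, find its best joint choice by enumeration, scoring each choice by ordinary variable elimination. Dynamic programming along the groups then maximizes $\Pr(\mathbf q,\mathbf b,\mathbf e)$ over all $\mathbf b$ and all retained choices $\mathbf q$.

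We have $|\mathbf B|\le2pH/t$ and $\sqrt\sigma=t^{2\gamma}$. By (2), the logarithm of the overall factor is

$$O\!\left(\frac{N\log^2t}{t^{1+2\gamma}}+\frac N{t^2}\right)=O\!\left(\frac N{t^{1+\gamma}}\right).\qquad\square$$

## 5. Conclusion

Under SH, the inapproximability of MAP on polytrees extends from $2^{N^\epsilon}$ to $2^{N/(\log N)^{2+\epsilon}}$. It stops there, since $2^{N/\log^2N}$ is achievable in polynomial time. Under the same hypothesis, polytrees are strictly easier to approximate than networks of treewidth two, and bounded pathwidth gives exponents that approach 1 without reaching it.

Our bounds leave factors of $t^{o(1)}$ in the exponent undetermined. For pathwidth they also leave open the constant in $2^{-\Theta(w)}$. The algorithms were designed for their worst case guarantees, and we have not evaluated them experimentally.

## Appendix A. Proofs

### Proof of Theorem 4

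We first lay out the formula on a hypercube so that every clause is local. Routing networks have long been used this way in probabilistically checkable proofs (Polishchuk & Spielman, 1994). We then give two small networks that realize the distribution of Lemma 2 for the resulting formula.

We use the following theorem (Beneš, 1965; Waksman, 1968). Every permutation of $\{0,1\}^K$ is a composition of $2K-1$ permutations, each of which moves every point by Hamming distance at most one. These can be found in time polynomial in $2^K$.

**A local formula.** Let $\psi$, with $m'$ clauses, be the output of the gap reduction. Choose $K$ with $3m'\le2^K=O(m')$. We may require $K$ to be a multiple of any fixed integer. Assign distinct points of $\{0,1\}^K$ to the variables of $\psi$, and do the same for its clauses.

The incidence graph of $\psi$ is bipartite with degree at most $\Delta$, so its edges can be partitioned into $\Delta$ matchings. Extend matching $i$ to a permutation $\pi_i$ of the cube that sends each matched variable to its clause. Decompose $\pi_i$ into steps $\pi_{i,1},\dots,\pi_{i,2K-1}$ as above.

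At each point $a$, place Boolean variables $x_a$ and $y_{i,l,a}$, for $1\le i\le\Delta$ and $1\le l\le2K-1$. Write $y_{i,0,a}$ for $x_a$. The formula $\psi'$ has two kinds of clauses.

- For each $i,l,a$, two clauses express $y_{i,l-1,a}=y_{i,l,\pi_{i,l}(a)}$. They are *anchored* at $a$.
- The clause of $\psi$ at point $c$ is copied, with $y_{i,2K-1,c}$ in place of the variable joined to it by matching $i$. The copy is anchored at $c$.

Each point holds $O(K)$ variables and anchors $O(K)$ clauses. All variables of a clause lie within distance one of its anchor.

If $\psi$ is satisfiable, so is $\psi'$. Conversely, suppose the variables $x_a$ falsify the clause of $\psi$ at $c$. Then either its copy fails, or an equation fails on one of the $\Delta$ routes ending at $c$. These sets of clauses are disjoint for different $c$, because each step is a permutation. So if $\phi$ is unsatisfiable, every assignment falsifies at least $\delta m'$ of the $O(K2^K)$ clauses of $\psi'$.

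Apply Lemma 2 to $\psi'$ with $\xi=1/2$, taking the leaves as MAP variables. This gives a gap $g=\Omega(1/K)\ge m^{-o(1)}$. Name each class state by a pair $(\theta,a)$, where $a$ is the anchor of its clause and $\theta$ ranges over a set of size $O(K)$. Unused pairs get probability zero and uniform leaves. The essential property is:

> Given $(\theta,a)$, a leaf placed at distance two or more from $a$ is uniform.

By Lemma 1, it suffices to realize the same distribution on the leaves by networks of the required width and size. CPT rows whose conditions have probability zero are filled in arbitrarily.

**Treewidth two.** Take $K=2\kappa$ and split $a$ into halves $(a',a'')$. Consider the tree whose nodes at depth $i\le\kappa$ are the pairs $(u,v)$ of $i$-bit strings. The parent of a pair is obtained by deleting the last bit of both strings. Each node has two summation variables:

- $U_{u,v}$ equals $(\theta,a')$ if the first $i$ bits of $a'$ are within distance one of $u$, and equals $\bot$ otherwise.
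- $V_{u,v}$ equals $a''$ if the first $i$ bits of $a''$ are within distance one of $v$, and equals $\bot$ otherwise.

At the root, $U$ is the parent of $V$, and their two tables encode the prior of $(\theta,a)$. Every other $U$ is a deterministic function of the $U$ at the parent node, which is its only parent. The same holds for $V$.

A leaf placed at the point $(u,v)$ has parents $U_{u,v}$ and $V_{u,v}$. If neither is $\bot$, they determine $(\theta,a)$, and we use the conditional distribution of Lemma 2. Otherwise $a$ is at distance at least two, and we use the uniform distribution. The joint distribution of the leaves is thus unchanged.

A variable at depth $i$ has $K^{O(1)}2^{\kappa-i}$ states, so its table has $K^{O(1)}4^{\kappa-i}$ entries. There are $2\cdot4^i$ such variables. Each of the $O(K2^K)$ leaf tables has $K^{O(1)}$ entries. The total size is $K^{O(1)}2^K\le m^{1+o(1)}$.

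To bound the treewidth, eliminate the leaves first. Then process the tree from the bottom up, eliminating $U_{u,v}$ and then $V_{u,v}$. When $U_{u,v}$ is eliminated, its only possible neighbors are $V_{u,v}$ and the $U$ of the parent node. Those of $V_{u,v}$ are then the two variables of the parent node. This order has width at most 2, which proves part 1.

**Bounded pathwidth.** Take $K=\kappa(2^r-1)$ and split $a$ into blocks $a_1,\dots,a_r$, where $a_i$ has $K_i=\kappa2^{r-i}$ bits. Introduce fully connected variables $T,A_1,\dots,A_r$ holding $\theta,a_1,\dots,a_r$. Their tables encode the prior and have $O(K2^K)$ entries.

For each sequence of blocks $u=(u_1,\dots,u_i)$ with $1\le i\le r$, introduce a variable $F_u$. It equals $(\theta,a_1,\dots,a_i)$ if the bit string $a_1\cdots a_i$ is within distance one of $u$, and equals $\bot$ otherwise. It has $O(K^2)$ states. It is a deterministic function of its two parents, $A_i$ and $F_{(u_1,\dots,u_{i-1})}$, where $F_{()}=T$. A leaf placed at the point $u$ has the single parent $F_u$, and its table is defined as before.

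The tables at level $i$ have total size

$$K^{O(1)}\,2^{K_1+\cdots+K_i}\,2^{K_i}=K^{O(1)}\,2^{\kappa2^r}.$$

The network therefore has size at most $m^{2^r/(2^r-1)+o(1)}$.

List the leaves in lexicographic order of their points. For each leaf form a bag containing that leaf, the variables $T,A_1,\dots,A_r$, and the $r$ variables $F_u$ for the nonempty prefixes $u$ of its point. Every family lies in a bag, and every variable occupies consecutive bags. Each bag has $2r+2$ members, so the pathwidth is at most $2r+1$. This proves part 2. □

### Proof of Lemma 8

We define an exact estimator, bound the effect of omitting one observation, and then approximate the estimator in polynomial time.

Delete the coordinates that vanish on all of $B$, which can only reduce $k$. A form that now becomes zero cannot occur in the support of $P$. For a multiset containing such a form, let $x_S$ be any member of $B$. From here on all forms are nonzero.

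For a multiset $T$ of indices, let $\mathcal L_T$ consist of the forms $\ell_j$ for $j\in T$, with multiplicity, together with the $k$ coordinate forms. Let $u_T$ maximize

$$\Psi_T(x)=\sum_{\ell\in\mathcal L_T}\ln\ell(x)$$

over $\mathrm{conv}(B)$. The coordinate forms make this point unique and strictly positive. First order optimality gives

$$\sum_{\ell\in\mathcal L_T}\left(\frac{\ell(y)}{\ell(u_T)}-1\right)\le0\qquad\text{for all }y\in\mathrm{conv}(B).\tag{3}$$

**Fit to the sample.** Let $T$ consist of $s+1$ indices $j_0,\dots,j_s$ from the support of $P$, and put $u=u_T$. Apply (3) with $y=b$. Each coordinate form contributes at least $-1$, and $\ln z\le z-1$, so

$$\sum_{i=0}^s\ln\frac{\ell_{j_i}(b)}{\ell_{j_i}(u)}\le k.\tag{4}$$

**Omitting one observation.** Fix $i$, and let $u^i$ be the estimator for $T$ with observation $i$ removed. Put $\rho_\ell=\ell(u^i)/\ell(u)>0$, and write the ratio of the omitted form as $1-\zeta$. Add (3) for $T$ at $y=u^i$ to (3) for the smaller multiset at $y=u$. This gives

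$$\sum_{\ell}{}'\ \frac{(\rho_\ell-1)^2}{\rho_\ell}\le\zeta,\tag{5}$$

where the sum runs over $\mathcal L_T$ without the omitted observation. In particular $0\le\zeta<1$.

The omitted form is nonnegative, so $1-\zeta$ is a weighted average of the ratios of the coordinate forms. One of those ratios is therefore at most $1-\zeta$. Since $(\rho-1)^2/\rho$ decreases on $(0,1]$, inequality (5) implies $\zeta^2/(1-\zeta)\le\zeta$. Hence $\zeta\le1/2$. A second use of (5) shows that every $\rho_\ell\le2$. It follows that

$$\sum_{\ell\in\mathcal L_T}(\rho_\ell-1)^2\le2\zeta+\zeta^2\le\tfrac52\zeta.\tag{6}$$

Let $g_\ell$ be the coefficient vector of $\ell$ divided by $\ell(u)$, and let $H=\sum_{\ell\in\mathcal L_T}g_\ell g_\ell^{\top}$. The coordinate forms make $H$ positive definite. Write $g_i$ for the vector of observation $i$, and put $\pi_i=g_i^{\top}H^{-1}g_i$. The left side of (6) equals $(u^i-u)^{\top}H(u^i-u)$. By the Cauchy–Schwarz inequality,

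$$\zeta^2=\big(g_i^{\top}(u^i-u)\big)^2\le\tfrac52\pi_i\zeta.$$

So $\zeta\le\frac52\pi_i$, and

$$\ln\frac{\ell_{j_i}(u)}{\ell_{j_i}(u^i)}=-\ln(1-\zeta)\le2\zeta\le5\pi_i.$$

Moreover, $\sum_i\pi_i\le\mathrm{tr}(H^{-1}H)=k$. Combining these bounds with (4) yields

$$\sum_{i=0}^s\ln\frac{\ell_{j_i}(b)}{\ell_{j_i}(u^i)}\le6k.$$

If the indices are drawn independently from $P$, all $s+1$ terms have the same expectation. Therefore

$$\mathbb E_{S\sim P^s}\,\mathbb E_{j\sim P}\ln\frac{\ell_j(b)}{\ell_j(u_S)}\le\frac{6k}{s+1}.\tag{7}$$

**Computing the estimator.** By (7), it suffices to find a rational $x_S\in\mathrm{conv}(B)$ with $x_S\ge e^{-1/s}u_S$ in every coordinate. We use the method of Frank and Wolfe (1956) with a fixed step. Put

$$M=s+k,\qquad\eta=\frac1{8s^2},\qquad\beta=\frac\eta{(M+1)^2}.$$

For each coordinate choose a member of $B$ that maximizes it, and start at the average $x$ of these $k$ points. Then $x\ge u_S/k$, so $\Psi_S(u_S)-\Psi_S(x)\le M\ln k$.

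While some $y\in B$ has $\sum_{\ell\in\mathcal L_S}\ell(y)/\ell(x)>M+\eta$, replace $x$ by $(x+\beta y)/(1+\beta)$. Each step increases $\Psi_S$ by

$$\sum_\ell\ln\Big(1+\beta\frac{\ell(y)}{\ell(x)}\Big)-M\ln(1+\beta)\ \ge\ \ln\big(1+\beta(M+\eta)\big)-M\beta\ \ge\ \frac{\beta\eta}2.$$

The number of steps is thus polynomial in $s$ and $k$, and all numbers have polynomial length.

At termination, concavity gives

$$\Psi_S(u_S)-\Psi_S(x)\le\sum_\ell\left(\frac{\ell(u_S)}{\ell(x)}-1\right)\le\eta.$$

Now put $\rho_\ell=\ell(x)/\ell(u_S)$. Adding (3) at $y=x$ gives $\sum_\ell(\rho_\ell-1-\ln\rho_\ell)\le\eta$. Every term is nonnegative, and is at least $(1-\rho_\ell)^2/2$ when $\rho_\ell\le1$. Each coordinate ratio is therefore at least $1-1/(2s)\ge e^{-1/s}$, and we may take $x_S=x$. □
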